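# Sharp decay rates for a multi-layer tide model with bottom drag

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linearized multi-layer rotating shallow water model of tides when linear drag acts in the lowest layer only. For a constant Coriolis parameter and a drag coefficient bounded away from zero, we prove that unforced solutions tend exponentially to geostrophic steady states. The rate is at least an absolute constant times an explicit expression built from the vertical modes of two flat-bottomed water columns. This holds for any number of layers, any bounded measurable bathymetry confined to the bottom layer, and any stable compatible mixed finite element discretization.

When drag and rotation are weak, the bound has the order of the worst case over bathymetries, for every stratification. For a uniform stratification, it has the order of the worst case over bathymetries, domains and Galerkin spaces, for all parameter values. We deduce error estimates that are uniform in time. If the Coriolis parameter is continuous but not constant, solutions of the differential equations still converge to steady states, but at no uniform rate.

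## 1. Introduction

Tides are often computed by *spin-up*: a forced model is run from arbitrary data until it forgets them. The procedure rests on a decay estimate, which is also what keeps discretization errors from accumulating. For one layer of fluid with linear drag, Cotter and Kirby [7] proved exponential decay for mixed finite element methods. Cotter, Graber and Kirby [6] treated nonlinear drag, and Egger, Kurz and Löscher [10] gave an abstract theory for uniformly damped wave equations. In these works the damping acts on the whole velocity field.

In a stratified ocean, only the deepest water touches the sea bed. Cotter, Kirby and Morris [8] introduced a tide model with $N$ layers and constructed preconditioners for it. They left open how much of the single-layer theory survives when only the bottom layer is damped, and they named sharp energy estimates as a goal for future work. This paper answers that question.

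Damping through coupling has a large literature. Shizuta and Kawashima [13] and Beauchard and Zuazua [3] treat partially dissipative hyperbolic systems with constant coefficients by Fourier analysis. Haraux and Jendoubi [11] and Akil and Hajjej [1] prove exponential decay for pairs of strongly coupled wave equations with one damping term. Rao and Zhang [12] obtain polynomial decay for larger, weakly coupled systems under a rank condition. The tide model combines features that these results do not cover: rough coefficients, rotation in a bounded basin, infinitely many undamped steady states, and many components. We also need constants that survive discretization.

For a constant Coriolis parameter $f$, our main result (Theorem 4.1) is that solutions approach the steady states at a rate

$$
\alpha\ \ge\ \frac{\theta\gamma_*}{C}\left(\frac{\sigma}{\sigma+|f|+\gamma^*}\right)^2,
\qquad \sigma=\frac{c^2\kappa^2}{|f|+c\kappa},
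\tag{1.1}
$$

where $C$ is an absolute constant. Here $\gamma_*>0$ and $\gamma^*$ bound the drag coefficient, $\kappa$ is the inf-sup constant of the divergence, and $c$ is the slowest internal wave speed. The number $\theta$ is the smallest fraction of its kinetic energy that a vertical mode carries in the bottom layer, taken over two flat-bottomed columns. Thus two tridiagonal eigenvalue problems control the decay over any bathymetry and on any stable mesh.

We prove matching upper bounds in two settings: weak drag and rotation for every stratification (Corollary 4.4), and all parameter values for a uniform stratification (Theorem 5.2). With equal density jumps, $\theta$ is at least of order $N^{-3}$ for layers of equal thickness, but can be exponentially small when the layers thicken with depth. The same two behaviors were found by Becker and Menegaki [4] for spectral gaps of oscillator chains with friction at the ends. The matrix problem in Section 3 is of their type, and is also related to Veselić's work [14] on rank-one damping.

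The main step in the proof is to compare the model with one whose bottom layer is flat and has *complex* mass. At each frequency, that system separates exactly into an $N\times N$ matrix problem and a self-adjoint horizontal operator. Bathymetry and drag then appear only as a force on the bottom layer, which the dissipation controls. A theorem of Wei [15] converts the resulting resolvent bound into decay.

## 2. Model and discretization

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz domain. There are $N\ge2$ layers, numbered from the top, with densities $0<\rho_1<\dots<\rho_N$ and rest thicknesses $D_j>0$. The thicknesses $D_1,\dots,D_{N-1}$ are constant. The bathymetry enters through $D_N\in L^\infty(\Omega)$, and we assume $D_N\ge D_*>0$.

Put $\mu_j=\rho_j/D_j$ and $\mu_*=\rho_N/D_*$. The model of [8] for the layer transports $u_j$ and thickness disturbances $\eta_j$ is

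$$
\mathcal M(u_t+fu^\perp)+g\nabla(\mathcal A\eta)+\mathcal Bu=F,\qquad
\eta_t+\nabla\cdot u=0,
\tag{2.1}
$$

with $u_j\cdot\mathbf n=0$ on $\partial\Omega$. Here

$$
\mathcal M=\operatorname{diag}(\mu_j),\qquad \mathcal A_{jk}=\rho_{\min\{j,k\}},\qquad \mathcal B=\operatorname{diag}(0,\dots,0,\beta).
$$

In the notation of [8], $f=\epsilon^{-1}$ and $g=Fr^2$. We take $f$ constant until Section 7. The drag coefficient $\beta$ is measurable, with

$$
0<\gamma_*\mu_*\le\beta(x)\le\gamma^*\mu_*.
\tag{2.2}
$$

The mean of each $\eta_j$ is conserved and does not affect $u$, so we take it to be zero.

Let $\delta_j=\rho_j-\rho_{j-1}$, with $\rho_0=0$. The pressures $p=g\mathcal A\eta$ satisfy

$$
p_j-p_{j-1}=g\delta_j\sum_{k\ge j}\eta_k,\qquad p_0=0.
\tag{2.3}
$$

In particular, $\mathcal A$ is positive definite and has a tridiagonal inverse, as observed in [8].

We treat the equations and their discretizations together. Let $V$ be either $H_0(\operatorname{div};\Omega)$ or any finite-dimensional subspace of it, and let $W=\nabla\cdot V\ne\{0\}$. We seek $(u,\eta)\in V^N\times W^N$ such that, for all $v\in V^N$,

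$$
(u_t+fu^\perp,v)_{\mathcal M}-g(\eta,\nabla\cdot v)_{\mathcal A}+(\beta u_N,v_N)=(F,v),
\qquad \eta_t+\nabla\cdot u=0.
\tag{2.4}
$$

Functions are complex valued. The $L^2$ inner product $(\cdot,\cdot)$ is linear in its first argument, and a matrix subscript denotes a weight.

Let $V_0$ be the divergence-free subspace of $V$, and let $V_1$ be its $L^2$-orthogonal complement in $V$. Write $P_0$ for the $L^2$ projection onto $V_0$, and $P_1=I-P_0$. Every $w\in W$ equals $\nabla\cdot\xi$ for exactly one $\xi\in V_1$. We set

$$
\kappa=\inf_{0\ne\xi\in V_1}\frac{\|\nabla\cdot\xi\|}{\|\xi\|}>0.
$$

For $V=H_0(\operatorname{div})$, $\kappa^2$ is the first positive Neumann eigenvalue of $\Omega$. For Raviart–Thomas or Brezzi–Douglas–Marini spaces on shape-regular meshes, $\kappa$ is bounded below independently of the mesh size [5].

On the $L^2$ closure $\overline V$ of $V$, define $S$ by $(Sv,v')=f(v^\perp,v')$. It is skew-adjoint and $\|S\|\le|f|$. If $v\in V_0$, its extension by zero is divergence-free in the plane, so $v^\perp=\nabla\psi$ for some $\psi\in H^1(\Omega)$. Hence

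$$
P_0SP_0=0.
\tag{2.5}
$$

This is the property behind the steady geostrophic modes of Cotter and Shipton [9].

The energy space is $X=\overline V^N\times W^N$, with

$$
\|(u,\eta)\|_X^2=\|u\|_{\mathcal M}^2+g\|\eta\|_{\mathcal A}^2 .
$$

For $F=0$, equation (2.4) reads $z_t=Gz$. The operator $G$ is the sum of a skew-adjoint operator and a bounded self-adjoint drag term, and

$$
\operatorname{Re}(Gz,z)_X=-(\beta u_N,u_N).
\tag{2.6}
$$

So $G$ generates a contraction semigroup. Both parts of $G$ vanish on the space $\ker G$ of steady states. Its orthogonal complement $X_0$ is therefore invariant.

**Lemma 2.1.** *Write $\eta=\nabla\cdot\xi$ with $\xi\in V_1^N$. Then $(u,\eta)\in X_0$ if and only if*

$$
P_0u_j=P_0S\xi_j\qquad(j<N).
\tag{2.7}
$$

*Proof.* By (2.4) and (2.6), a state $z'=(v,\eta')$ with pressures $p'$ is steady exactly when $v_N=0$, $p'_N=0$, and, for $j<N$,

$$
v_j\in V_0,\qquad (p_j',\nabla\cdot v')=\mu_j(Sv_j,v')\quad\text{for all }v'\in V.
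$$

By (2.5), each $v_j\in V_0$ determines exactly one such $p_j'\in W$. For $z=(u,\eta)$ we then have

$$
(z,z')_X=\sum_{j<N}\big[\mu_j(u_j,v_j)+(\nabla\cdot\xi_j,p_j')\big]=\sum_{j<N}\mu_j(u_j-S\xi_j,v_j).\qquad\square
$$

Condition (2.7) says that the upper layers have no linearized potential vorticity. We define the *spin-up rate* by

$$
\alpha=\inf\big\{\|(\mathrm i\omega-G)z\|_X:\ \omega\in\mathbb R,\ z\in D(G)\cap X_0,\ \|z\|_X=1\big\}.
$$

It describes the decay from both sides:

$$
1-\alpha t\ \le\ \|e^{tG}|_{X_0}\|\ \le\ e^{\pi/2-\alpha t}\qquad(t\ge0).
\tag{2.8}
$$

The upper bound holds for the generator of any contraction semigroup on a Hilbert space [15, Theorem 1.3]. The lower bound follows from $\|e^{t(G-\mathrm i\omega)}z-z\|_X\le t\|(G-\mathrm i\omega)z\|_X$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. The vertical modes of $\mathcal A$

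### 3.1. Two reference columns

A *column* is a constant positive diagonal matrix $\operatorname{diag}(\hat\mu_j)$. Its *vertical modes* are the real vectors $\phi\ne0$ satisfying

$$
g\mathcal A\phi=r\operatorname{diag}(\hat\mu_j)\phi .
$$

The speed of such a mode is $\sqrt r$, and its *bottom fraction* is

$$
\theta(\phi)=\frac{\hat\mu_N\phi_N^2}{\sum_j\hat\mu_j\phi_j^2}.
$$

If $\phi_k=0$ for all $k>j$, then $p=g\mathcal A\phi$ has $p_{j+1}=0$. By (2.3), $p_j=0$, and so $\phi_j=0$. Hence every mode has $\phi_N\ne0$, and the eigenvalues $r$ are simple.

The *reference columns* are those with flat bottom layers of thickness $D_*$ and $2D_*$, namely

$$
\mathcal M_*=\operatorname{diag}(\mu_1,\dots,\mu_{N-1},\mu_*)
\quad\text{and}\quad
\operatorname{diag}(\mu_1,\dots,\mu_{N-1},\mu_*/2).
$$

We let $\theta\in(0,1]$ be the smallest bottom fraction among the modes of these two columns. We let $c$ be the smallest speed of $\mathcal M_*$, and define $\sigma$ by (1.1).

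### 3.2. A column with complex bottom mass

Let $\mathbf e$ be the last coordinate vector of $\mathbb C^N$. For $r\in\mathbb R$, put

$$
\mathcal K=g\mathcal M_*^{-1/2}\mathcal A\mathcal M_*^{-1/2},\qquad
\mathcal E=\mathbf e\mathbf e^T,\qquad
\mathcal T_r=\mathcal K-r(I+\mathrm i\mathcal E),\qquad
\mathcal W_r=\mathcal K+|r|I.
$$

The next estimate involves neither $N$ nor the gaps between the speeds.

**Proposition 3.1.** *For every real $r$, the matrix $\mathcal T_r$ is invertible, and*

$$
\|\mathcal W_r^{1/2}\mathcal T_r^{-1}\mathcal W_r^{1/2}\|\le\frac C\theta,\qquad
|\mathcal W_r^{1/2}\mathcal T_r^{-1}\mathbf e|^2\le\frac{C}{\theta\,(c^2+|r|)}.
\tag{3.1}
$$

*Proof.* We have $\mathcal K\ge c^2I$. If $r\le c^2/2$, the Hermitian part of $\mathcal T_r$ is at least $\mathcal W_r/3$, and both bounds follow. Suppose now that $r>c^2/2$.

Let $c^2=r_1<\dots<r_N$ be the eigenvalues of $\mathcal K$, with real orthonormal eigenvectors $y^{(j)}$. Their last components $a_j$ satisfy $a_j^2\ge\theta$ and $\sum a_j^2=1$. As is usual for rank-one perturbations, we introduce

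$$
t_j(s)=\frac s{s-r_j},\qquad m(s)=\sum_ja_j^2t_j(s),\qquad y(s)=\sum_ja_jt_j(s)y^{(j)}.
$$

These satisfy

$$
(\mathcal K-s)y(s)=-s\mathbf e,\qquad y_N(s)=m(s).
\tag{3.2}
$$

The function $m$ decreases from $+\infty$ to $-\infty$ on each interval $(r_k,r_{k+1})$, and from $+\infty$ to $1$ on $(r_N,\infty)$. So $m(s_k)=2$ at points

$$
r_1<s_1<r_2<\dots<r_N<s_N.
$$

By (3.2), $\mathcal M_*^{-1/2}y(s_k)$ is a mode of the second reference column. Its bottom fraction is at most $y_N^2/|y|^2=4/|y|^2$. Therefore

$$
\sum_ja_j^2t_j(s_k)^2\le4/\theta .
\tag{3.3}
$$

This also holds at $s_0=0$.

Choose $k$ with $r\in[s_{k-1},s_k]$, or take $k=N$ if $r>s_N$. Put $m_k=\sum_{j\ne k}a_j^2t_j$. We claim that

$$
\sum_{j\ne k}a_j^2t_j(r)^2\le8/\theta,\qquad |m_k(r)|\le4|a_k|\theta^{-1/2}.
\tag{3.4}
$$

On $[s_{k-1},s_k]$, the functions $t_j$ with $j\ne k$ are decreasing, and so is $m_k$. Each is therefore bounded in modulus by the larger of its endpoint moduli. The first bound follows from (3.3). For the second, at either endpoint we have

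$$
|m_k|\le2+a_k^2|t_k|\le2+2|a_k|\theta^{-1/2}\le4|a_k|\theta^{-1/2}.
$$

If $r>s_N$, we use $0<t_j(r)\le t_j(s_N)$ instead. This proves (3.4).

Suppose that $\mathcal T_ry=rb$, and let hats denote components in the basis $y^{(j)}$. Taking the imaginary part of the inner product with $y$ gives $|y_N|^2\le|b||y|$. Moreover,

$$
\hat y_j=-t_j(r)(\hat b_j+\mathrm ia_jy_N)\quad(j\ne k),
$$

and since $y_N=\sum_ja_j\hat y_j$,

$$
a_k\hat y_k=(1+\mathrm im_k(r))y_N+\sum_{j\ne k}a_jt_j(r)\hat b_j .
$$

By (3.4) and $a_j^2\ge\theta$,

$$
|y|\le6\theta^{-1}|b|+8\theta^{-1/2}|y_N|\le6\theta^{-1}|b|+8\big(\theta^{-1}|b||y|\big)^{1/2}.
$$

Thus $\mathcal T_r$ is invertible and $r\|\mathcal T_r^{-1}\|\le C/\theta$.

To insert the weights, write $\mathcal T_r=\mathcal W_r-r\mathcal N$ with $\mathcal N=2I+\mathrm i\mathcal E$. Then

$$
\mathcal T_r^{-1}=\mathcal W_r^{-1}+r\mathcal W_r^{-1}\mathcal N\mathcal W_r^{-1}
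+r^2\mathcal W_r^{-1}\mathcal N\mathcal T_r^{-1}\mathcal N\mathcal W_r^{-1}.
$$

Since $\mathcal W_r\ge rI$, this gives the first bound in (3.1). Finally,

$$
\mathcal T_r^{-1}-(\mathcal T_r^{-1})^*=2\mathrm ir\,(\mathcal T_r^{-1}\mathbf e)(\mathcal T_r^{-1}\mathbf e)^*.
$$

It follows that $r|\mathcal W_r^{1/2}\mathcal T_r^{-1}\mathbf e|^2\le C/\theta$. The second bound follows because $c^2+r\le3r$. $\square$

## 4. A decay estimate

### 4.1. The lower bound on the rate

**Theorem 4.1.** *Under the assumptions of Section 2,*

$$
\alpha\ge\frac{\theta\gamma_*}{C\,\Gamma^2},\qquad \Gamma=\frac{\sigma+|f|+\gamma^*}{\sigma}.
$$

*The constant $C$ is absolute. In particular, it does not depend on $N$, the stratification, the bathymetry, $\Omega$ or $V$.*

*Proof.* Let $z=(u,\eta)\in D(G)\cap X_0$ and $\omega\in\mathbb R$. Write

$$
(\mathrm i\omega-G)z=(u',\eta'),\qquad \varepsilon=\|(u',\eta')\|_X.
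$$

We rescale with the first reference column:

$$
U=\mathcal M_*^{1/2}u,\qquad Y=\mathcal M_*^{1/2}\eta,\qquad
\Phi=\mathcal M\mathcal M_*^{-1/2}u',\qquad\Psi=\mathcal M_*^{1/2}\eta'.
$$

Since $\mathcal M\le\mathcal M_*$, we have $\|z\|_X\le\|U\|+\|Y\|_{\mathcal K}$, and both $\|\Phi\|$ and $\|\Psi\|_{\mathcal K}$ are at most $\varepsilon$. The equations become

$$
((\mathrm i\omega+S)U,v)-(\mathcal KY,\nabla\cdot v)=(\Phi,v)+(q,v_N),\qquad
\mathrm i\omega Y+\nabla\cdot U=\Psi,
\tag{4.1}
$$

for all $v\in V^N$, where

$$
q=\Big(1-\frac{\mu_N}{\mu_*}\Big)(\mathrm i\omega U_N+fU_N^\perp)-\frac\beta{\mu_*}U_N .
$$

The bathymetry and drag now occur only in $q$. From (2.2) and (2.6),

$$
\|q\|\le(|\omega|+|f|+\gamma^*)\|U_N\|,\qquad
\gamma_*\|U_N\|^2\le\varepsilon\|z\|_X.
\tag{4.2}
$$

It suffices to prove the observability inequality

$$
\|U\|+\|Y\|_{\mathcal K}\le C\left(\frac{\varepsilon}{\theta\sigma}+\frac{\Gamma}{\theta^{1/2}}\|U_N\|\right).
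\tag{4.3}
$$

Indeed, (4.2), (4.3) and Young's inequality give

$$
\|z\|_X\le\frac{C\varepsilon}\theta\left(\frac1\sigma+\frac{\Gamma^2}{\gamma_*}\right),
$$

and $1/\sigma\le\Gamma/\gamma_*\le\Gamma^2/\gamma_*$. We prove (4.3) in two frequency ranges.

**Low frequencies: $|\omega|\le\sigma/2$.** Write $Y=\nabla\cdot\xi$ with $\xi\in V_1^N$, and set

$$
\Theta^2=\|Y\|_{\mathcal K}^2+\sum_{j<N}\|P_0U_j\|^2.
$$

The definitions of $c$ and $\kappa$, with the second equation of (4.1), give

$$
\|\xi\|\le\frac\Theta{c\kappa},\qquad \|P_1U\|\le\frac{\varepsilon+|\omega|\Theta}{c\kappa}.
\tag{4.4}
$$

Take $v=\xi$ in (4.1). By (2.7), $(SP_0U_j,\xi_j)=-\|P_0U_j\|^2$ for $j<N$. Hence

$$
\Theta^2\le\Big[(|\omega|+|f|)\|P_1U\|+\varepsilon+\|q\|+|f|\|U_N\|\Big]\|\xi\|.
$$

We have $\sigma\le c\kappa$ and $(|\omega|+|f|)/(c\kappa)^2\le1/\sigma$. So (4.2) and (4.4) imply

$$
\Theta\le\frac{2\varepsilon+|\omega|\Theta}{\sigma}+2\Gamma\|U_N\|.
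$$

Therefore $\Theta\le4\varepsilon/\sigma+4\Gamma\|U_N\|$. Together with (4.4) and $\|P_0U_N\|\le\|U_N\|$, this proves (4.3).

**Remaining frequencies: $|\omega|>\sigma/2$.** We first construct the horizontal operator. Consider the Hermitian form

$$
\mathfrak h(v,v')=(v,v')+\frac1{\mathrm i\omega}(Sv,v').
$$

For $w=\nabla\cdot\xi\in W$ with $\xi\in V_1$, define

$$
\Lambda w=-\mathrm i\omega\xi+P_0S\xi .
$$

Then $\nabla\cdot\Lambda w=-\mathrm i\omega w$. By (2.5), $\mathfrak h$ is the $L^2$ inner product on $V_0$, and $\mathfrak h(\Lambda w,v)=0$ for all $v\in V_0$.

Define a bounded self-adjoint operator $R$ on $W$ by $(Rw,w')=\mathfrak h(\Lambda w,\Lambda w')$. Direct calculation gives

$$
(Rw,w)=\omega^2\|\xi\|^2-\mathrm i\omega(S\xi,\xi)-\|P_0S\xi\|^2,
\qquad
\|\Lambda w\|^2=\omega^2\|\xi\|^2+\|P_0S\xi\|^2.
$$

If $|\omega|\ge2|f|$, these formulas show that $\|\Lambda w\|^2\le5(Rw,w)$. If $|\omega|<2|f|$, adding them shows that

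$$
\|\Lambda w\|^2+(Rw,w)\le\frac{5|\omega f|}{\kappa^2}\|w\|^2\le\frac{5|\omega|}\sigma c^2\|w\|^2.
$$

In both cases,

$$
\|\Lambda w\|^2\le5\nu\,\big((c^2+|R|)w,w\big),\qquad
\nu=1+\frac{\min\{|\omega|,2|f|\}}\sigma .
\tag{4.5}
$$

We also record that

$$
\frac\nu{|\omega|}\le\frac3\sigma,\qquad
\frac\nu{|\omega|}(|\omega|+|f|+\gamma^*)\le5\Gamma.
\tag{4.6}
$$

Now we make the bottom mass complex. Adding $\mathrm i((\mathrm i\omega+S)U_N,v_N)$ to both sides of the first equation in (4.1), we obtain

$$
\mathrm i\omega\,\mathfrak h((I+\mathrm i\mathcal E)U,v)-(\mathcal KY,\nabla\cdot v)=(\Phi,v)+(\tilde q,v_N),
\tag{4.7}
$$

where $\|\tilde q\|\le2(|\omega|+|f|+\gamma^*)\|U_N\|$.

Put $y=Y-\Psi/(\mathrm i\omega)$. Then $\nabla\cdot U=-\mathrm i\omega y$, so $U=U^0+\Lambda y$ with $U^0\in V_0^N$. Taking $v=U^0$ in (4.7) gives

$$
|\omega|\|U^0\|\le\varepsilon+\|\tilde q\|.
\tag{4.8}
$$

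Taking $v=\Lambda w$, for arbitrary $w\in W^N$, gives

$$
-\mathrm i\omega\big(\mathcal K-(I+\mathrm i\mathcal E)R\big)y=\mathcal K\Psi+\Lambda^*\Phi+\mathbf e\,\Lambda^*\tilde q .
\tag{4.9}
$$

The matrices in (4.9) act across the layers, while $R$ acts in the same way within each layer. By the spectral theorem, we may represent $R$ as multiplication by a real function $r$ on some $L^2$ space. The operator in parentheses then becomes multiplication by $\mathcal T_r$, and Proposition 3.1 applies pointwise.

To estimate the right side, we use $\mathcal W_r\ge\mathcal K$ and $\mathcal W_r\ge(c^2+|r|)I$. We also use the dual form of (4.5),

$$
\|(c^2+|R|)^{-1/2}\Lambda^*\|\le(5\nu)^{1/2}.
$$

The first bound in (3.1) handles $\Psi$ and $\Phi$, and the second handles $\tilde q$. The result is

$$
|\omega|\Big(\|y\|_{\mathcal K}^2+(|R|y,y)\Big)^{1/2}
\le C\nu^{1/2}\left(\frac\varepsilon\theta+\frac{\|\tilde q\|}{\theta^{1/2}}\right).
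$$

We apply (4.5) once more to bound $\Lambda y$, and add (4.8) and $\|Y-y\|_{\mathcal K}\le\varepsilon/|\omega|$. This yields

$$
\|U\|+\|Y\|_{\mathcal K}\le\frac{C\nu}{|\omega|}\left(\frac\varepsilon\theta+\frac{\|\tilde q\|}{\theta^{1/2}}\right).
$$

By (4.6), this is (4.3). $\square$

### 4.2. Upper bounds for flat bottoms

Our upper bounds all come from motions that a small bottom force can sustain.

**Lemma 4.2.** *Let $z(t)$ be a classical solution of (2.4) with $F=\mathbf e\,q(t)$. Suppose that $z(0)\in X_0$, that $\|z(t)\|_X=1$, and that $\|\beta^{-1/2}q(t)\|^2\le Q$ for all $t\ge0$, where $Q>0$. Then $\alpha\le5Q$.*

*Proof.* Let $d=z(t)-e^{tG}z(0)$, and let $d_N$ be its bottom transport. Then

$$
\frac12\frac{d}{dt}\|d\|_X^2=-\|\beta^{1/2}d_N\|^2+\operatorname{Re}(q,d_N)\le\frac Q4 .
$$

At $t=1/(2Q)$ we have $\|d\|_X\le1/2$. So (2.8) gives $1/2\le e^{\pi/2-\alpha/(2Q)}$, and hence $\alpha\le(\pi+2\log2)Q$. $\square$

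**Proposition 4.3.** *If $D_N$ is constant and $\phi$ is a mode of the column $\mathcal M$, then*

$$
\alpha\le5\|\beta/\mu_N\|_\infty\,\theta(\phi).
$$

*Proof.* Let $\sqrt r$ be the speed of $\phi$. Solve the undamped single-layer problem

$$
(v_t+Sv,v')-r(w,\nabla\cdot v')=0\quad(v'\in V),\qquad w_t+\nabla\cdot v=0,
$$

with $0\ne v(0)\in V_1$ and $w(0)=0$. Then $z=(\phi v,\phi w)$ solves (2.4) without drag, so it has constant norm. It starts in $X_0$ by Lemma 2.1. With drag present, it solves (2.4) with the bottom force $q=\beta u_N$, and

$$
\|\beta^{-1/2}q\|^2\le\|\beta/\mu_N\|_\infty\,\theta(\phi)\|z\|_X^2.
$$

Apply Lemma 4.2. $\square$

**Corollary 4.4.** *Fix any stratification, domain and space $V$. If $\beta=\gamma\mu_*$ and $|f|+\gamma\le c\kappa$, then*

$$
\frac{\theta\gamma}C\ \le\ \inf_{D_N\ge D_*}\alpha\ \le\ 10\,\theta\gamma .
$$

*Proof.* Here $\Gamma\le3$, so Theorem 4.1 gives the lower bound. For the upper bound, apply Proposition 4.3 to the reference column that attains $\theta$. $\square$

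In this regime, no bathymetry is more than an absolute factor worse than the worse of two flat bottoms.

## 5. Dependence on the number of layers

In this section the density jumps are equal: $\delta_j=\delta\le\rho_1$ for $j\ge2$. Put $\tau=\delta/\rho_1$.

For a mode of a column $\operatorname{diag}(\hat\mu_j)$, let $p=g\mathcal A\phi$ and $x_j=g\delta/(r\hat\mu_j)$. Equation (2.3) gives

$$
\begin{aligned}
p_2&=(1+\tau-x_1)p_1,\\
p_{j+1}+p_{j-1}&=(2-x_j)p_j\qquad(1<j<N),\\
p_{N-1}&=(1-x_N)p_N .
\end{aligned}
\tag{5.1}
$$

The bottom fraction is $x_Np_N^2/\sum_j x_jp_j^2$. The numbers $g\delta/r$ are the critical values of the Rayleigh quotient

$$
\frac{\tau p_1^2+\sum_{j<N}(p_{j+1}-p_j)^2}{\sum_jp_j^2/\hat\mu_j},
\tag{5.2}
$$

whose numerator is at most $4\sum p_j^2$.

### 5.1. Polynomial and exponential behavior

**Proposition 5.1.**

*(a) If $\mu_1\le\dots\le\mu_{N-1}\le\mu_*\le2\mu_1$, then $\theta\ge1/(72N^3)$.*

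*(b) Let $M$ be positive and continuous on $[0,1]$, with $M(1)=1<\max M$. Suppose that $\mu_j=\mu_*M(j/N)$ for $j<N$. Then there is $a=a(M)>0$ such that, for all large $N$, the slowest mode of $\mathcal M_*$ has $\theta(\phi)\le e^{-aN}$.*

*Proof.* (a) In either reference column, all the $\hat\mu_j$ lie in $[\mu_*/2,\mu_*]$. By (5.2), $\min x_j\le4$, so every $x_j\le8$. Also $x_1\ge\dots\ge x_{N-1}$ and $x_N\le2x_{N-1}$.

We use a Turán-type quantity, a standard tool for three-term recurrences:

$$
E_j=\frac{(p_{j+1}-p_j)^2}{x_j}+p_jp_{j+1}\qquad(j<N).
$$

For $1<j<N$, equation (5.1) gives

$$
E_j=\frac{(p_j-p_{j-1})^2}{x_j}+p_{j-1}p_j\ge E_{j-1}.
$$

Consequently

$$
E_j\le E_{N-1}=\Big(\frac{x_N^2}{x_{N-1}}+1-x_N\Big)p_N^2\le9p_N^2.
$$

If $x_j\le4$, then $(|p_j|-|p_{j+1}|)^2\le x_jE_j\le36p_N^2$. If $x_j>4$, then $x_1,\dots,x_j$ all exceed $4$, and induction in (5.1) gives $|p_1|\le\dots\le|p_{j+1}|$. In either case $|p_j|\le|p_{j+1}|+6|p_N|$. Thus $|p_j|\le6N|p_N|$ for all $j$. The claim follows because $x_j\le2x_N$.

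(b) Choose $b>1$ and $\ell\in(0,1)$ such that $M\ge b^3$ on some interval and $M\le b$ on $[1-\ell,1]$. Test (5.2) with $p_j=(-1)^j$ on the indices belonging to the first interval, and zero elsewhere. For large $N$, this gives $g\delta/c^2\ge4b^2\mu_*$.

The slowest mode therefore has $x_j\ge4b$ for $j\ge(1-\ell)N$. Induction upward from the bottom in (5.1) gives $|p_{j-1}|\ge(4b-3)|p_j|$ for these $j$. Since $4b-3>1$, the bottom fraction is exponentially small. $\square$

Part (a) covers layers of equal thickness $D_*$ under the assumption $\rho_N\le2\rho_1$ of [8]. Part (b) covers profiles in which $D_j/\rho_j$ increases with depth. In that case, Proposition 4.3 gives $\alpha\le5\gamma^*e^{-aN}$ for the flat bottom $D_N=D_*$.

### 5.2. The uniform column

**Theorem 5.2.** *Let $N\ge7$, $\mu_1=\dots=\mu_{N-1}=\mu_*$ and $\beta=\gamma\mu_*$. Then $c^2$ lies between $g\delta/(4\mu_*)$ and $g\delta/(3\mu_*)$. Define*

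$$
\alpha_N=\frac{\gamma\sigma^2}{N^3(\sigma+|f|+\gamma)^2}.
$$

*(a) For every domain, bathymetry $D_N\ge D_*$ and space $V$, we have $\alpha\ge\alpha_N/C$.*

*(b) For the differential equations on a disc, $\alpha\le CN^{-3}\sigma^2/\gamma$ for every bathymetry. If $D_N=D_*$, then also $\alpha\le CN^{-3}\gamma$.*

*(c) For every $f$, $\gamma$ and $\kappa$, there are a domain, a bathymetry with $D_*\le D_N\le2D_*$, and a space $V$ with inf-sup constant $\kappa$, for which $\alpha\le C\alpha_N$.*

*Proof.* Part (a) follows from Theorem 4.1 and Proposition 5.1(a).

Let $r\in[r_1,r_2]$ and $x=g\delta/(r\mu_*)$. Apply the min-max principle to (5.2), using vectors with $p_1=p_N=0$. It gives

$$
3\le4\cos^2\frac\pi{N-1}\le x\le4 .
$$

This proves the bounds on $c^2$, and shows that $r\le4c^2/3$ and $4-x\le CN^{-2}$.

Suppose that $y\in\mathbb R^N$ satisfies the first $N-1$ rows of $(\mathcal K-r)y=0$, and put $p=\mathcal Ky/r$. Then $p_j=y_j$ for $j<N$. By (2.3), the middle equations of (5.1) hold with $x_j=x$, and $p_N-p_{N-1}=xy_N$.

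The sequence $(-1)^jp_j$ has second differences $(x-4)(-1)^jy_j$. Any two of its first differences therefore differ by at most $CN^{-3/2}|y|$. There are indices $j\le N/3$ and $2N/3\le k<N$ at which $|y_j|$ and $|y_k|$ are at most $CN^{-1/2}|y|$. The mean of the first differences between these indices is at most $CN^{-3/2}|y|$ in modulus. So the last difference obeys a bound of the same form:

$$
|2p_N-xy_N|=|p_N+p_{N-1}|\le CN^{-3/2}|y|.
\tag{5.3}
$$

We use (5.3) for three values of $r$.

**Weak drag.** Take $r=r_1$ and $y=y^{(1)}$, so that $p_N=y_N$. Then (5.3) gives $\theta(\phi)\le CN^{-3}$ for this mode. Proposition 4.3 proves the second bound in (b).

**Strong drag.** Choose $r\in(r_1,r_2)$ with $m(r)=0$, and take $y=y(r)$ from (3.2). Then $y_N=0$ and $|p_N|\le CN^{-3/2}|y|$.

Let $w$ be the first nonconstant radial Neumann eigenfunction of the disc, with $-\Delta w=\ell^2w$. The ratio $\ell/\kappa$ is an absolute constant, and $\nabla w$ vanishes on the boundary. Put

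$$
\omega^2=f^2+r\ell^2,\qquad v=\ell^{-2}\big(\mathrm i\omega\nabla w-f(\nabla w)^\perp\big).
$$

Then $v\in H_0(\operatorname{div})$, and

$$
\mathrm i\omega v+fv^\perp=-r\nabla w,\qquad\nabla\cdot v=-\mathrm i\omega w .
$$

The motion $z=e^{\mathrm i\omega t}(yv,yw)$ satisfies (2.7), with $\xi=-\ell^{-2}y\nabla w$. Its bottom layer is at rest. For any bathymetry, it solves (2.4) with the bottom force $q=e^{\mathrm i\omega t}\mu_*rp_N\nabla w$. We have

$$
\frac{\|\beta^{-1/2}q\|^2}{\|z\|_X^2}
\le\frac{p_N^2}{\gamma|y|^2}\cdot\frac{r^2\ell^4}{\omega^2+f^2}
\le\frac{C\sigma^2}{\gamma N^3}.
$$

Lemma 4.2 completes the proof of (b).

**Fast rotation.** The number $N^3\alpha_N$ is comparable to the least of $\gamma$, $\sigma^2/\gamma$ and $\gamma\sigma^2/f^2$, the last being omitted if $f=0$. If $|f|<7c\kappa$, then $|f|\le56\sigma$, and a flat disc proves (c). It remains to find an example with $\alpha\le CN^{-3}\gamma\sigma^2/f^2$ when $|f|\ge7c\kappa$.

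Take real functions $w_1,w_2\in C_c^\infty(\Omega)$ with disjoint supports and $\|\nabla w_1\|=\|\nabla w_2\|=1$. Let $V$ be spanned by

$$
v_0=(\nabla w_1)^\perp,\qquad v_1=(\nabla w_1+\nabla w_2)/\sqrt2 .
$$

Its inf-sup constant is $\|\nabla\cdot v_1\|$, which a dilation makes equal to $\kappa$. Let $D_N=2D_*$ on the support of $w_1$, and $D_N=D_*$ elsewhere.

The function

$$
\lambda(r)=\frac34+\frac{f^2}{8\kappa^2r}
$$

is at least $5$ on $[r_1,r_2]$. Since $m$ runs from $+\infty$ to $-\infty$, there is $r\in(r_1,r_2)$ with $m(r)=-1/(\lambda(r)-1)$. By (3.2), $y=y(r)$ then has $p_N=\lambda y_N$. So (5.3) gives

$$
|y_N|\le C\lambda^{-1}N^{-3/2}|y|\le C\frac\sigma{|f|}N^{-3/2}|y|.
$$

Put $\omega^2=\kappa^2r+f^2/2$ and $v=-\mathrm i\omega v_1+fv_0/\sqrt2$. Then

$$
\sqrt2\,(\mathrm i\omega v+fv^\perp)=(\omega^2-f^2)\nabla w_1+\omega^2\nabla w_2-\mathrm i\omega f(\nabla w_2)^\perp .
$$

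The field $\mathrm i\omega v+fv^\perp$ is pointwise orthogonal to $v_0$. Its inner product with $v_1$ is $\kappa^2r$ with weight $1$, and $\lambda\kappa^2r$ with weight $\mu_N/\mu_*$. It follows that

$$
z=e^{\mathrm i\omega t}(yv,\ y\nabla\cdot v_1)
$$

solves (2.4) without drag. It satisfies (2.7), because $P_0Sv_1=fv_0/\sqrt2=P_0v$. Lemma 4.2, with $q=\beta u_N$, now gives

$$
\alpha\le\frac{10\gamma y_N^2}{|y|^2}\le\frac{C\gamma\sigma^2}{N^3f^2}.\qquad\square
$$

For example, fix a disc, the drag rate $\gamma$ and the Coriolis parameter. Refine the uniform column with $\delta\asymp N^{-1}$ and $\mu_*\asymp N$, which corresponds to a fixed total depth and density contrast. Then $c\asymp N^{-1}$. Parts (a) and (b) show that, for every bathymetry $D_N\ge D_*$, the spin-up time of the differential equations satisfies

$$
\alpha^{-1}\asymp N^5\quad(f=0),\qquad \alpha^{-1}\asymp N^7\quad(f\ne0).
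$$

## 6. Spin-up and long-time error estimates

We return to general stratifications. Let $P$ be the orthogonal projection of $X$ onto the steady states.

**Corollary 6.1.** *Let $F:\mathbb R\to L^2$ be bounded and continuous. Suppose that $F_j(t)$ is a gradient for $j<N$, as it is for forcing by a tidal potential. Then (2.4) has exactly one mild solution $z_\infty$ that takes values in $X_0$ and is bounded on $\mathbb R$. It is periodic if $F$ is. Every mild solution satisfies*

$$
\|z(t)-z_\infty(t)-Pz(0)\|_X\le e^{\pi/2-\alpha t}\|z(0)-z_\infty(0)\|_X\qquad(t\ge0).
$$

*Proof.* Gradients are orthogonal to $V_0$, and steady states have no bottom transport. Hence the element $\mathbf F(t)\in X$ representing the force lies in $X_0$. Set

$$
z_\infty(t)=\int_{-\infty}^te^{(t-s)G}\mathbf F(s)\,ds .
$$

All the claims follow from (2.8) and Theorem 4.1. $\square$

Truncation errors are not gradients, and they do excite the discrete steady states. The next result shows that they nevertheless cause no drift.

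Let $V_h$ be finite-dimensional, with spin-up rate $\alpha_h$, and let $\pi_h$ be the $L^2$ projection onto $W_h=\nabla\cdot V_h$. Suppose that $\Pi_h:H^1\cap H_0(\operatorname{div})\to V_h$ is bounded and satisfies $\nabla\cdot\Pi_h=\pi_h\nabla\cdot{}$. Write $\kappa_\Omega$ for the continuous inf-sup constant, and put $\bar\gamma=\|\beta/\mu_N\|_\infty$.

**Theorem 6.2.** *Let $z=(u,\eta)$ solve (2.1), with $u\in C^1([0,\infty);H^1)$ and $\eta\in C^1([0,\infty);L^2)$. Let $z_h$ be the Galerkin solution with the same force and with $z_h(0)=(\Pi_hu(0),\pi_h\eta(0))$. Put $\chi=\Pi_hu-u$ and $\zeta=\pi_h\eta-\eta$. Then*

$$
\sup_{t\ge0}\|z-z_h\|_X\le C\sup_{t\ge0}\left[\|(\chi,\zeta)\|_X+\frac{|f|}{\kappa_\Omega}\|\zeta\|_{\mathcal M}
+\frac{\|\chi_t\|_{\mathcal M}+(|f|+\bar\gamma)\|\chi\|_{\mathcal M}}{\alpha_h}\right].
$$

*Proof.* The difference $d=(\Pi_hu,\pi_h\eta)-z_h$ starts at zero. It solves the discrete equations with the force

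$$
\mathcal M(\chi_t+f\chi^\perp)+\mathcal B\chi .
$$

By (2.8) and Duhamel's formula, its component in the discrete space $X_0$ is controlled by the last term of the claimed bound.

Now let $z'=(v,\eta')$ be a discrete steady state of norm one. Write $v_j^\perp=\nabla\psi_j$, where $\psi_j$ has mean zero. Then $\|\psi_j\|\le\|v_j\|/\kappa_\Omega$. Since $\nabla\cdot\chi=-\zeta_t$,

$$
(\chi_j^\perp,v_j)=-(\chi_j,\nabla\psi_j)=-(\partial_t\zeta_j,\psi_j).
$$

Using $v_N=0$, we obtain

$$
\frac d{dt}(d,z')_X=\frac d{dt}\sum_{j<N}\mu_j\big[(\chi_j,v_j)-f(\zeta_j,\psi_j)\big].
$$

Integration in time bounds the steady component of $d$ by

$$
2\sup_t\big(\|\chi\|_{\mathcal M}+|f|\kappa_\Omega^{-1}\|\zeta\|_{\mathcal M}\big).
$$

The triangle inequality completes the proof. $\square$

In particular, consider Raviart–Thomas elements of degree $k\ge0$ on shape-regular meshes. If $u$, $u_t$ and $\eta$ stay bounded in $H^{k+1}$, the error is $O(h^{k+1})$ uniformly for all time.

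The decay also passes to the implicit midpoint rule used in [8].

**Proposition 6.3.** *Let $V$ be finite-dimensional, let $F=0$, and put $K=1+\frac12\Delta t\|G\|$. The implicit midpoint iterates satisfy*

$$
\|z^n-Pz^0\|_X^2\le13\exp\Big(-\frac{\alpha\,n\Delta t}{13K^2}\Big)\|z^0\|_X^2 .
$$

*Proof.* The scheme fixes steady states and preserves $X_0$, so we may assume $z^0\in X_0$. Define

$$
H(z)=\|z\|_X^2+\alpha\int_0^\infty\|e^{tG}z\|_X^2\,dt .
$$

By (2.8), $\|z\|_X^2\le H(z)\le13\|z\|_X^2$. Along exact solutions, $dH/dt\le-\alpha\|z\|_X^2$. Since $H$ is quadratic, the midpoint rule gives

$$
H(z^{n+1})-H(z^n)\le-\alpha\Delta t\|z^{n+1/2}\|_X^2.
$$

Finally, $z^n=(I-\frac12\Delta t\,G)z^{n+1/2}$, so $H(z^n)\le13K^2\|z^{n+1/2}\|_X^2$. $\square$

Thus the fully discrete rate is independent of the mesh as long as the Courant number $\Delta t\|G\|$ stays bounded and $\kappa$ stays bounded below.

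## 7. A variable Coriolis parameter

With one layer, exponential decay holds for any bounded $f$ [7]. With several layers, Rossby waves in the upper layers prevent it. In this section $V=H_0(\operatorname{div})$, and $G$, $X_0$, $P$ and $\alpha$ are defined as before.

**Theorem 7.1.** *Let $f\in C(\overline\Omega)$ be real valued.*

*(a) The operator $\mathrm i\omega-G$ is boundedly invertible for every real $\omega\ne0$. Moreover, $e^{tG}z\to Pz$ for every $z\in X$.*

*(b) If $f$ is not constant, then $\|e^{tG}|_{X_0}\|=1$ for all $t\ge0$.*

*Proof.* The operator $S_0=P_0SP_0$ is compact. Indeed, if $f$ is smooth and $v\in V_0$ has $v^\perp=\nabla\psi$, then $S_0v=-P_0(\psi\nabla f)$, and Rellich's theorem applies. The general case follows by uniform approximation of $f$.

Let $\widetilde G$ be obtained from $G$ by replacing $S$ with $\widetilde S=S-S_0$ in the upper layers. Then $\widetilde S$ is skew-adjoint, $P_0\widetilde SP_0=0$, and $\|\widetilde S\|\le2\|f\|_\infty$.

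The proofs of Lemma 2.1 and Theorem 4.1 use only these properties and (4.2). For $\widetilde G$, the force $q$ in (4.1) acquires the extra term $-S_0U_N$, so (4.2) holds with $2\|f\|_\infty$ in place of $|f|$. Hence $\widetilde G$ is exponentially stable on the complement of its kernel. In particular, $\mathrm i\omega-\widetilde G$ is invertible for $\omega\ne0$.

(a) Since $G-\widetilde G$ is compact, it suffices to show that $\mathrm i\omega-G$ is injective. Suppose $Gz=\mathrm i\omega z$. By (2.6), $u_N=0$, and the equations give $\eta_N=p_N=0$.

Assume that $\eta_k=p_k=0$ for all $k>j$. Then (2.3) gives $p_j=0$ and $p_{j-1}=-g\delta_j\eta_j$. The momentum equation gives $(\mathrm i\omega+S)u_j=0$. If $j=1$, then $\eta_1=0$ because $p_0=0$. If $j>1$, skew-adjointness gives

$$
(p_{j-1},\nabla\cdot u_j)=\mu_{j-1}\big((\mathrm i\omega+S)u_{j-1},u_j\big)=0 .
$$

Since $\nabla\cdot u_j=-\mathrm i\omega\eta_j$, we again have $\eta_j=0$.

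By induction, $\eta=0$, and each $u_j\in V_0$ satisfies $\mathrm i\omega u_j+fu_j^\perp=0$. Such a field vanishes outside the two disjoint compact sets $\{f=\pm\omega\}$, and satisfies $u_j^\perp=\mp\mathrm iu_j$ on them. Extend it by zero and separate the two pieces with a smooth cutoff. Each piece is divergence-free, and hence curl-free, in the plane. Being harmonic and compactly supported, it vanishes. Thus $z=0$.

On $X_0$, the generator now has no imaginary eigenvalues, and its imaginary spectrum is contained in $\{0\}$. The Arendt–Batty–Lyubich–Vũ theorem [2] says that a bounded semigroup on a Hilbert space tends strongly to zero if its generator has countable imaginary spectrum and no imaginary eigenvalues. This proves (a).

(b) The function $f$ takes uncountably many values, but only countably many at points where it is locally constant. So there are arbitrarily many disjoint discs in $\Omega$ on which it is not constant.

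In each disc, choose a test function $\psi$ with $\int f\nabla\psi\ne0$, and define $v\in V_0$ by $v^\perp=\nabla\psi$. Choose $v'\in V_0$ supported in the same disc and equal to a suitable constant vector on the support of $\psi$. Then $(S_0v,v')\ne0$. Thus $S_0$ has infinite rank. It therefore has unit eigenvectors $v_n$ with nonzero eigenvalues $\mathrm i\omega_n\to0$.

Let $z_n$ be the steady state of $\widetilde G$ with top transport $v_n$ and all other transports zero. Then $\|Gz_n\|_X=\mu_1^{1/2}|\omega_n|\to0$. The top transport of every steady state of $G$ lies in $\ker S_0$, and so is orthogonal to $v_n$. Hence $\|z_n-Pz_n\|_X\ge\mu_1^{1/2}$. It follows that $\alpha=0$, and the lower bound in (2.8) proves (b). $\square$

By part (a), a harmonic force of any nonzero frequency produces a unique harmonic tide. Every solution converges to that tide plus a steady state.

## 8. Conclusions and future work

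Linear drag on the bottom layer damps the multi-layer tide model down to its geostrophic steady states. Among continuous Coriolis parameters, the decay is uniformly exponential exactly for the constant ones. In that case, the vertical modes of two flat columns bound the rate for all bathymetries and all compatible discretizations, and the discretization error stays bounded for all time. The vertical grid has a large effect: for equal density jumps, the choice of thicknesses can change the spin-up time from polynomial to exponential in the number of layers.

Some questions remain. The example showing that the term $|f|$ in (1.1) is needed uses a very coarse Galerkin space. For the differential equations with a uniform column on a flat disc, our two bounds differ by a factor of order $(1+|f|/(\sigma+\gamma))^2$. For general stratifications, we have matching bounds only when drag and rotation are weak. We have also not treated quadratic drag, drag confined to part of the basin, or interfaces that meet the sea bed.

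## References

[1] M. Akil and Z. Hajjej, *Exponential stability and exact controllability of a system of coupled wave equations by second order terms (via Laplacian) with only one non-smooth local damping*, arXiv:2211.06706.

[2] W. Arendt and C. J. K. Batty, *Tauberian theorems and stability of one-parameter semigroups*, Trans. Amer. Math. Soc. 306 (1988); Yu. I. Lyubich and Vũ Quôc Phóng, *Asymptotic stability of linear differential equations in Banach spaces*, Studia Math. 88 (1988).

[3] K. Beauchard and E. Zuazua, *Large time asymptotics for partially dissipative hyperbolic systems*, Arch. Ration. Mech. Anal. 199 (2011).

[4] S. Becker and A. Menegaki, *The optimal spectral gap for regular and disordered harmonic networks of oscillators*, J. Funct. Anal. 286 (2024).

[5] D. Boffi, F. Brezzi and M. Fortin, *Mixed Finite Element Methods and Applications*, Springer, 2013.

[6] C. J. Cotter, P. J. Graber and R. C. Kirby, *Mixed finite elements for global tide models with nonlinear damping*, Numer. Math. 140 (2018).

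[7] C. J. Cotter and R. C. Kirby, *Mixed finite elements for global tide models*, Numer. Math. 133 (2016).

[8] C. J. Cotter, R. C. Kirby and H. Morris, *Weighted-norm preconditioners for a multi-layer tide model*, arXiv preprint, July 2022.

[9] C. J. Cotter and J. Shipton, *Mixed finite elements for numerical weather prediction*, J. Comput. Phys. 231 (2012).

[10] H. Egger, S. Kurz and R. Löscher, *On the exponential stability of uniformly damped wave equations*, arXiv:2311.18084.

[11] A. Haraux and M. A. Jendoubi, *A Liapunov function approach to the stabilization of second order coupled systems*, arXiv:1604.06547.

[12] B. Rao and Q. Zhang, *Polynomial stability for weakly coupled system with partial controls*, arXiv:2604.00521.

[13] Y. Shizuta and S. Kawashima, *Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation*, Hokkaido Math. J. 14 (1985).

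[14] K. Veselić, *On linear vibrational systems with one dimensional damping*, Appl. Anal. 29 (1988).

[15] D. Wei, *Diffusion and mixing in fluid flow via the resolvent estimate*, Sci. China Math. 64 (2021); arXiv:1811.11904.
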